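# Testing free-fermionic states with free-fermionic measurements: the optimal rank exponent is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Bittel, Mele, Eisert and Leone showed that testing whether a state of rank at most $R=2^r$ is free-fermionic (Gaussian) takes $\Omega(R)$ copies, and gave a tester whose cost is quadratic in $R$. We determine how far this cost can be lowered when the tester is itself free-fermionic. For $r\ge2$ and trace-norm accuracy $\varepsilon\le1/128$, every Gaussian measurement needs $\tilde\Omega(R^{3/2}/\varepsilon^2)$ copies. The measurement may entangle all copies and may use Gaussian ancillas and feed-forward without limit. For states obeying parity superselection, single-copy Gaussian measurements attain this bound, up to logarithmic factors and an additive polynomial in $1/\varepsilon$ and the number of modes $n$. Without a rank bound, the cost at small constant accuracy is therefore $2^{3n/2}$ for Gaussian measurements and $2^n$ for general ones, up to powers of $n$. The proof rests on a decomposition of noisy Gaussian states into small clusters.

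## I. Introduction

Free-fermionic operations are native to many fermionic simulators, and they can be simulated classically. They are therefore the natural tools for checking whether a device has prepared a free-fermionic state.

Ref. [1] formulated this check as a property testing problem and identified the rank $R$ as the source of its difficulty. It proved a lower bound of $\Omega(R)$ copies. Its tester compresses the state to $\log_2R$ modes by a Gaussian unitary and then runs full tomography, at a cost quadratic in $R$. With arbitrary measurements, the tomography step can be replaced by the state certification test of Ref. [3], which makes the cost nearly linear in $R$. That test is not Gaussian, and so we ask: *what is the best dependence on the rank that free-fermionic operations can achieve?*

Single-copy lower bounds do not answer this, because a Gaussian circuit can entangle all the copies. Such entanglement can be very useful. For pure states, a test that pairs the Majorana operators of two copies needs a number of copies independent of the number of modes [8].

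We show that the answer is $R^{3/2}$, up to logarithmic factors, and that it is reached by measuring one copy at a time. The tester of Ref. [1] can thus be improved within free-fermionic operations, but it cannot be brought down to the lower bound of Ref. [1].

The main tool is a structural statement about Gaussian states, which we apply to the *effects of the measurement*. Under strong local noise, such a state splits into small clusters, apart from rare defects. Our hard instances are formally noisy versions of operators that need not be positive. The central technical step is to control the resulting signed expansion, and this is what makes the bound hold at constant accuracy.

Section II fixes notation. Section III states the cluster decomposition and Section IV the testing results. Sections V and VI discuss earlier work and open questions. All proofs are in the Supplemental material.

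## II. Preliminaries

A system of $n$ modes has dimension $d=2^n$ and Majorana operators $\gamma_1,\dots,\gamma_{2n}$. An operator is *even* if it commutes with the parity. For $S\subseteq[2n]$ of even size, let $\hat\gamma_S=(-i)^{|S|/2}\prod_{a\in S}\gamma_a$, with the product in increasing order. These Hermitian unitaries form an orthogonal basis of the even operators. We write $\langle A\rangle_\rho=\operatorname{tr}(\rho A)$. Schatten norms are $\|\cdot\|_p$, and $\|\cdot\|$ is the operator norm.

The correlation matrix $\Gamma(\rho)$ is the real antisymmetric matrix with entries $\langle\hat\gamma_{\{a,b\}}\rangle_\rho$ for $a<b$. For real antisymmetric $\Gamma$, set

$$\sigma(\Gamma)=\frac1d\sum_{S\text{ even}}\operatorname{Pf}(\Gamma|_S)\,\hat\gamma_S. \tag{1}$$

The Gaussian states are the $\sigma(\Gamma)$ with $\|\Gamma\|\le1$. They form the set $\mathcal G_{\rm mixed}$, and those of rank at most $R$ form $\mathcal G_R$. Marginals of Gaussian states are Gaussian.

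**Definition 1 (Gaussian measurement).** A measurement on $N$ copies is *Gaussian* if each of its effects is a nonnegative combination of Gaussian states on the $nN$ modes.

This includes every protocol built from Gaussian ancillas, Gaussian unitaries across all copies, occupation measurements, classical randomness and feed-forward. Indeed, the Kraus operators of these steps and their adjoints map pure Gaussian states to multiples of pure Gaussian states [13].

An operator on $N$ copies is *locally even* if it commutes with the parity of every copy. We write $\rho\simeq\rho'$ if two states agree on all such operators. For $T\subseteq[N]$, the projector onto the Majorana coordinates of the copies in $T$ is $\Pi_T$, and $\Gamma_T$ is the corresponding principal submatrix of $\Gamma$.

## III. Gaussian states under local noise

Suppose that each copy is kept with probability $p$, and that the remaining correlations are multiplied by $s<1$. Call a state an *$\ell$-product* if it is a tensor product of Gaussian states, each on at most $\ell$ copies. We call these groups of copies *clusters*.

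**Theorem 1 (Cluster decomposition).** Let $\ell\ge\max\{\ell_0,n,10\ln N\}$ be an integer, where $\ell_0$ is a universal constant. Set $p=\ell^{-20}$ and $s=1-1/(2\ell)$. For every correlation matrix $\Gamma$ on $N$ copies, the subsets of $[N]$ can be classified as *good* or *bad* so that the following hold.

1. A random set containing each copy independently with probability $p$ is bad with probability at most $e^{-\ell/2}$.
2. If $T$ is good, then $\sigma(s\Gamma_T)\simeq$ a mixture of $\ell$-products.
3. There is a family $\mathcal B$ of nonempty sets with $\sum_{B\in\mathcal B}(100p)^{|B|}=O(1/\ell)$ such that every bad $T$ splits as $T'\sqcup B$, with $T'$ good and $B\in\mathcal B$.
4. For this splitting, $\sigma(s\Gamma_T)=\sum_ic_i\sigma_i$ with real coefficients satisfying $\sum_i|c_i|\le e^{|B|}$. Each $\sigma_i$ is a state with marginal $\sigma(s\Gamma_{T'})$ on $T'$. Moreover, $\sigma_i\simeq$ a mixture of states $\chi\otimes\psi$, where $\chi$ is a state on $B$ and $\psi$ is an $\ell$-product on $T'$.

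No geometry or decay of correlations is assumed. Each copy has few strongly correlated partners, so the strong correlations do not percolate. The weak correlations among the kept copies have small operator norm, and the attenuation turns them into classical correlations. The proof is in Section B.

## IV. Property testing

We study the two testing problems of Ref. [1] with $\varepsilon_A=0$ and $\varepsilon_B=\varepsilon$.

**Problem 1.** Let $2\le r\le n$ and $R=2^r$. Given copies of an even $n$-mode state $\rho$, decide with success probability at least $2/3$ between:

- **Case A:** $\rho\in\mathcal G_R$.
- **Case B:** $\|\rho-\sigma\|_1>\varepsilon$ for all $\sigma\in\mathcal G$.

In version (i), $\operatorname{rank}\rho\le R$ is promised and $\mathcal G=\mathcal G_{\rm mixed}$. In version (ii), there is no rank promise and $\mathcal G=\mathcal G_R$.

Any tester for (ii) also solves (i). A lower bound for Problem 1 also applies when $\varepsilon_A>0$, or when $\rho$ need not be even.

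**Theorem 2 (Hardness for Gaussian measurements).** There are universal constants $c,C>0$ such that, for $0<\varepsilon\le1/128$, any Gaussian measurement solving either version of Problem 1 uses

$$N\ge\frac{c\,R^{3/2}}{\varepsilon^2\log^C(R/\varepsilon)}$$

copies.

The proof, in Section C, compares the maximally mixed state on $r$ modes with a random perturbation of it. Theorem 1 expands the likelihood ratio of each outcome over sets of copies. Good sets contribute almost exactly what they would without the perturbation. Bad sets may contribute with either sign, but their total contribution is small.

**Theorem 3 (A matching tester).** For $0<\varepsilon\le1$, both versions of Problem 1 are solved by adaptive single-copy Gaussian measurements on

$$\frac{R^{3/2}}{\varepsilon^2}\operatorname{polylog}(R/\varepsilon)+O\!\left(\frac{n^5\log n}{\varepsilon^4}\right)$$

copies. The second term is absent when $r=n$. With unrestricted measurements, $R^{3/2}$ can be replaced by $R$.

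The tester learns a Gaussian candidate to accuracy about $\varepsilon/\sqrt R$, which is affordable because the perturbation bound of Ref. [1] is linear. It then compares the state with the candidate by measuring random pairings of Majorana operators. The last sentence of the theorem is a direct combination of Refs. [1] and [3].

Taking $r=n$, and using the $\Omega(2^n)$ bound of Ref. [1], gives an exponential separation.

**Corollary 1.** Fix $0<\varepsilon\le1/128$. Testing Gaussianity of an arbitrary even $n$-mode state takes $2^{3n/2}n^{\pm O(1)}$ copies with Gaussian measurements, and $2^nn^{\pm O(1)}$ copies with general measurements.

## V. Related works

The closest work is Ref. [1]. We use its reduction to $r$ modes and its choice of the maximally mixed state as the hard Gaussian state.

Testing maximal mixedness in dimension $d$ takes $\Theta(d/\varepsilon^2)$ copies in general [2, 3], and $\Theta(d^{3/2}/\varepsilon^2)$ with single-copy measurements [4, 5]. Perturbations by Gaussian random matrices appear in Ref. [5]. Known lower bounds for measurements on $t$ copies at a time weaken as $t$ grows [6, 7]. They do not imply Theorem 2, where $t=N$.

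For pure states, constant-copy Gaussianity tests are now known [8]. Under the promise that the state is Gaussian, collective and single-copy tomography are settled [9], and related testing tasks are studied in Ref. [10]. Those costs are polynomial in $n$. Advantages of non-Gaussian measurements are known for bosonic tomography [11, 12], and Ref. [12] notes that fermionic counterparts had been little explored.

Several ingredients of our proofs are borrowed.

- Monogamy and separability bounds for fermionic correlation matrices are developed in Ref. [14].
- The view of noise as percolation goes back to Aharonov [15], and signed inversions of noise are familiar from error mitigation [16].
- Lemma 1 is a block version of random paving [17, 18].
- The second-moment bound in Lemma 7 follows the idea behind the Gill–Massar inequality [21].
- The measurements in Theorem 3 are those of fermionic classical shadows [22]. We combine them with a standard $\ell_2$ test and Levin's work-investment strategy [23].

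## VI. Discussion and open questions

For Gaussian testers, joint measurements do not improve the rank exponent of Problem 1. Non-Gaussian operations lower it from $3/2$ to $1$.

Our result is asymptotic. The proof gives $C=150$ in Theorem 2, and we have not tried to optimize this. It is open whether the logarithms can be removed, or whether collective Gaussian measurements really do save a power of $r$. Theorem 3 does not treat the tolerant problem, so the optimal cost of estimating the distance to $\mathcal G_{\rm mixed}$ by Gaussian measurements is not determined here.

## References

1. L. Bittel, A. A. Mele, J. Eisert and L. Leone, *Optimal trace-distance bounds for free-fermionic states: Testing and improved tomography*, arXiv:2409.17953.
2. R. O'Donnell and J. Wright, *Quantum spectrum testing*, STOC 2015.
3. C. Bădescu, R. O'Donnell and J. Wright, *Quantum state certification*, STOC 2019.
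4. S. Bubeck, S. Chen and J. Li, *Entanglement is necessary for optimal quantum property testing*, FOCS 2020.
5. S. Chen, B. Huang, J. Li and A. Liu, *Tight bounds for quantum state certification with incoherent measurements*, FOCS 2022.
6. S. Chen, J. Cotler, H.-Y. Huang and J. Li, *A hierarchy for replica quantum advantage* (2021).
7. C. Wadhwa and S. Chen, arXiv:2604.07460.
8. V. Iyer et al., arXiv:2609.39113; M. Yaghubi Rad et al., arXiv:2609.40270; M. West and M. Larocca, arXiv:2610.02050; J. Briët et al., arXiv:2610.06794.
9. S. Chen et al., arXiv:2607.11847; R. Rubin, arXiv:2609.23189 and arXiv:2611.13428.
10. *What joint measurements buy in testing and estimating invariants of fermionic Gaussian states*, arXiv:2612.19191.
11. S. Chen et al., arXiv:2603.18136.
12. S. Chen, W. Gong, Q. Ye and Z. Zhang, arXiv:2607.12983.
13. S. Bravyi, *Lagrangian representation for fermionic linear optics*, Quantum Inf. Comput. 5 (2005).
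14. A.-R. Negari and F. Salek, arXiv:2508.18532; A.-R. Negari et al., arXiv:2610.01860.
15. D. Aharonov, Phys. Rev. A 62, 062311 (2000).
16. K. Temme, S. Bravyi and J. M. Gambetta, Phys. Rev. Lett. 119, 180509 (2017).
17. J. Bourgain and L. Tzafriri, *On a problem of Kadison and Singer*, J. Reine Angew. Math. 420 (1991).
18. J. A. Tropp, *The random paving property for uniformly bounded matrices*, Studia Math. 185 (2008); S. Chrétien and S. Darses, Statist. Probab. Lett. 82 (2012).
19. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
20. J. Park and H. T. Pham, *A proof of the Kahn–Kalai conjecture*, J. Amer. Math. Soc. 37 (2024).
21. R. D. Gill and S. Massar, Phys. Rev. A 61, 042312 (2000).
22. A. Zhao, N. C. Rubin and A. Miyake, Phys. Rev. Lett. 127, 110504 (2021).
23. O. Goldreich, *Introduction to Property Testing* (Cambridge University Press, 2017).

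# Supplemental material

## A. Preliminaries

A *$q$-random* subset contains each element independently with probability $q$. We use the following known results.

**Fact 1 [1].** All states satisfy $\|\Gamma(\rho)-\Gamma(\rho')\|\le\|\rho-\rho'\|_1$. Gaussian states also satisfy $\|\rho-\rho'\|_1\le\frac12\|\Gamma(\rho)-\Gamma(\rho')\|_1$.

**Fact 2 [1].** With success probability $0.99$, single-copy Gaussian measurements can do the following.

- They estimate the correlation matrix of any state to operator-norm error $\zeta$ from $O(n^3\zeta^{-2}\log n)$ copies.
- They learn a Gaussian state to trace-norm error $\zeta$ from $O(n^4\zeta^{-2}\log n)$ copies. The learner outputs a Gaussian state on every input.

**Fact 3 (Matrix Chernoff bound [19]).** Let $X_j$ be independent positive semidefinite $D\times D$ matrices with $\|X_j\|\le b$ and $e^2\|\sum_j\mathbb EX_j\|\le b\ell$. Then $\Pr(\|\sum_jX_j\|>b\ell)\le De^{-\ell}$.

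**Fact 4 (Park–Pham [20]).** There is a universal $K_0$ with the following property. Let $\mathcal F\subseteq2^{[N]}$ be closed under supersets, and suppose that a $q$-random set lies in $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal W$ such that every member of $\mathcal F$ contains a member of $\mathcal W$, and

$$\sum_{W\in\mathcal W}\left(\frac{q}{K_0\ln(2N)}\right)^{|W|}\le\frac12.$$

**Fact 5 [3].** From $O(\zeta^{-2})$ copies of each of $\rho$ and $\sigma$, one can distinguish $\|\rho-\sigma\|_2\le\zeta/2$ from $\|\rho-\sigma\|_2>\zeta$ with probability $0.99$.

We also use the standard count for graphs of maximum degree $\Delta$: at most $(e\Delta)^{m-1}$ connected $m$-vertex sets contain a given vertex.

A beam splitter of transmissivity $t$ acts as $\gamma_a\mapsto\sqrt t\,\gamma_a+\sqrt{1-t}\,\gamma_a'$, where the primed operators belong to an ancilla. With ancilla state $\sigma(D)$, it maps a correlation matrix $\Gamma$ to $t\Gamma+(1-t)D$, and it multiplies correlations with other systems by $\sqrt t$. For $D=0$ it gives the unital, self-adjoint attenuation channel

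$$\Lambda_t(\hat\gamma_S)=t^{|S|/2}\hat\gamma_S.$$

In Sections B and C, the integer $\ell$ exceeds a sufficiently large universal constant. Implicit constants are universal, and $o(1)$ denotes a quantity that tends to zero uniformly as $\ell\to\infty$.

## B. Proof of the cluster decomposition

Set

$$a=\ell^{-8},\qquad q=\ell^{-18},\qquad\delta=\ell^{-6}/32.$$

Write $\Gamma_{jk}$ for the $2n\times2n$ blocks of $\Gamma$. Join $j\ne k$ by an edge if $\|\Gamma_{jk}\|>a$. Since $\sum_k\|\Gamma_{jk}\|_2^2\le2n$, this graph has maximum degree at most $\Delta=2\ell^{17}$.

Let $\Gamma^\circ$ be $\Gamma$ with its diagonal blocks and its edge blocks set to zero. Every block row and block column of $\Gamma^\circ$ has norm at most one. In any row, the norms of the edge blocks sum to at most $2n/a$. Hence $\|\Gamma^\circ\|\le2+2n/a\le4\ell^9$.

Call $T$ *good* if:

- **(G1)** every component of the graph induced on $T$ has at most $\ell$ vertices;
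- **(G2)** $\|\Pi_T\Gamma^\circ\Pi_j\|\le a\sqrt\ell$ for every $j\in[N]$;
- **(G3)** $\|\Pi_T\Gamma^\circ\Pi_T\|\le5a\ell$.

Subsets of good sets are good.

**Lemma 1 (Random sets are good).** A $q$-random set is bad with probability at most $e^{-\ell/2}$.

*Proof.* Condition (G1) fails with probability at most $N(e\Delta q)^\ell\le Ne^{-\ell}$.

Apply Fact 3 to $\sum_{k\in T}(\Gamma^\circ_{kj})^{\mathsf T}\Gamma^\circ_{kj}$ with $b=a^2$. The mean has norm at most $q$, so (G2) fails with probability at most $2nNe^{-\ell}$.

Next apply it to $\sum_{k\in T}(\Gamma^\circ)^{\mathsf T}\Pi_k\Gamma^\circ$ with $b=1$. The mean has norm at most $16$. Thus $\|\Pi_T\Gamma^\circ\|^2\le\ell$, except with probability $2nNe^{-\ell}$.

Fix $A\subseteq[N]$. The last two bounds also apply to $T_1=T\cap A$, which is independent of $T_2=T\setminus A$. Condition on a $T_1$ that satisfies them, and consider

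$$\sum_{k\in T_2}\Pi_{T_1}\Gamma^\circ\Pi_k(\Gamma^\circ)^{\mathsf T}\Pi_{T_1}.$$

The summands have norm at most $a^2\ell$, and the mean has norm at most $q\ell$. Fact 3 gives $\|\Pi_{T_1}\Gamma^\circ\Pi_{T_2}\|\le a\ell$, with total failure probability at most $6nNe^{-\ell}$.

Now let $A$ be uniformly random. The diagonal blocks of $\Gamma^\circ$ vanish, so $\Pi_T\Gamma^\circ\Pi_T=4\,\mathbb E_A\,\Pi_{T_1}\Gamma^\circ\Pi_{T_2}$. Therefore

$$\|\Pi_T\Gamma^\circ\Pi_T\|\le4a\ell+16\ell^9\,\Pr\nolimits_A(\text{failure}\mid T).$$

By Markov's inequality, (G3) fails with probability $O(\ell^{17}Ne^{-\ell})$. The claim follows from $N\le e^{\ell/10}$. ∎

**Lemma 2 (Weak couplings become classical).** Partition a set of copies into $B,C_1,\dots,C_m$, where $|C_i|\le\ell$ and $B$ is arbitrary, possibly empty. Let $D$ be a correlation matrix that is block diagonal for this partition. Let $E$ be real antisymmetric with $\|E\|\le2\delta$. Then $\sigma(s(D+E))$ is a state, and it is $\simeq$ a mixture of states $\chi_B\otimes\omega_1\otimes\dots\otimes\omega_m$, with $\omega_i$ Gaussian on $C_i$.

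*Proof.* Put $\tau=1/(4\ell^4)$, $\eta=\tau(1-s)$ and $V=\Pi_B+\eta^{-1/2}(I-\Pi_B)$. Since $2\delta/\eta=1-s$, the matrix $s(\Pi_BD\Pi_B+VEV)$ has norm at most $s(2-s)\le1$. It therefore defines a Gaussian state.

On each $C_i$, apply $\Lambda_\tau$ and then a beam splitter of transmissivity $1-s$ with ancilla $\sigma(D_{C_i})$. The output is Gaussian with correlation matrix $s(D+E)$. On operators that are even in each part, these channels act as an ordinary tensor product. So it suffices to show that, on even operators of a cluster, $\Lambda_\tau$ is a measurement followed by the preparation of a Gaussian state.

Let the cluster have $u\le\ell^2$ modes. For each nonempty even $S$, with probability $\tau^{|S|/2}$, measure $\hat\gamma_S$ and prepare $(I\pm\hat\gamma_S)/2^u$ according to the outcome. These probabilities sum to at most $\cosh(2u\sqrt\tau)-1<1$. With the remaining probability, prepare $I/2^u$.

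This procedure multiplies $\langle\hat\gamma_S\rangle$ by $\tau^{|S|/2}$, as required. Finally, $(I\pm\hat\gamma_S)/2^u$ is a mixture of Gaussian states, because it is diagonal in any Fock basis that pairs the elements of $S$ among themselves. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 1 and $p\le q$.

For part 2, let $D$ be the block diagonal part of $\Gamma_T$ with respect to the components of $T$. Then $\Gamma_T-D$ is the off-diagonal part of $\Gamma^\circ_T$ for the same partition. Its norm is at most $10a\ell\le\delta$. Apply Lemma 2 with $B=\emptyset$.

For part 3, apply Fact 4 to the bad sets. This gives a family $\mathcal W$ of nonempty *witnesses* with $\sum_Wp_1^{|W|}\le1/2$, where $p_1=\ell^{-19}/K_0$. Given a bad $T$, take a maximal disjoint collection of witnesses contained in $T$, and let $B_0\ne\emptyset$ be its union. Let $B$ be the union of the components of $T$ that meet $B_0$. Then $T'=T\setminus B$ contains no witness, so it is good. Let $\mathcal B$ consist of the sets $B$ obtained in this way.

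Each such $B$ can be partitioned into connected sets that contain exactly one vertex of $B_0$ each. With $x=100p$, the sum of $x^{|C|}$ over connected sets $C$ through a given vertex is at most $2x$. Hence

$$\sum_{B\in\mathcal B}x^{|B|}\le\prod_{W\in\mathcal W}\bigl(1+(2x)^{|W|}\bigr)-1\le e^{x/p_1}-1=O(1/\ell).$$

For part 4, note that no edge joins $B$ to $T'$. By (G2),

$$\|\Pi_B\Gamma\Pi_{T'}\|_1\le2na\sqrt\ell\,|B|\le\delta|B|.$$

A singular value decomposition therefore gives

$$\Gamma_T=\Gamma_B\oplus\Gamma_{T'}+\sum_it_iX_i,\qquad t_i\ge0,\qquad\sum_it_i\le\delta|B|.$$

Here $X_i=u_iw_i^{\mathsf T}-w_iu_i^{\mathsf T}$, with orthonormal vectors $u_i$ on $B$ and $w_i$ on $T'$.

A Pfaffian is affine along any antisymmetric direction of rank at most two. By Eq. (1), $\sigma(s\Gamma_T)$ is thus affine in each $t_i$. Write $t_i$ as an affine combination of $\delta$ and $-\delta$. The absolute values of the two coefficients sum to $\max\{1,t_i/\delta\}\le e^{t_i/\delta}$.

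This expresses $\sigma(s\Gamma_T)$, with total absolute weight at most $e^{|B|}$, through operators in which the coupling is $\sum_i\pm\delta X_i$. Each of them has marginal $\sigma(s\Gamma_{T'})$ on $T'$. The coupling has norm at most $\delta$, and so does the part of $\Gamma_{T'}$ between different components. Lemma 2 completes the proof. ∎

## C. Hardness of testing with Gaussian measurements

It suffices to treat $r=n$. For $n>r$, append vacuum modes to the hard states. This preserves the rank, and it does not reduce the distance to $\mathcal G_{\rm mixed}$. Restricting a Gaussian measurement to the vacuum of the added modes gives a Gaussian measurement.

Let $h=d/2$ and $\ell=\lceil C_1\ln(d/\varepsilon)\rceil$, for a large universal constant $C_1$.

First suppose that $h<\ell^{100}$. Then it is enough to prove $N=\Omega(\varepsilon^{-2})$. Let $Z_j=\hat\gamma_{\{2j-1,2j\}}$ and consider the state $(I+3\varepsilon Z_1Z_2)/d$, whose correlation matrix is zero. By Fact 1, a Gaussian state within distance $\varepsilon$ of it would have $\|\Gamma\|\le\varepsilon$. This gives $|\langle Z_1Z_2\rangle|\le\varepsilon^2<2\varepsilon$, a contradiction. So this state is in Case B. Distinguishing it from $I/d$ amounts to detecting a coin bias of order $\varepsilon$, which takes $\Omega(\varepsilon^{-2})$ samples.

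From now on, $h\ge\ell^{100}$. Take $p$ and $s$ from Theorem 1, and set

$$\alpha=32\varepsilon/p\le\ell^{20},\qquad v=\alpha^2/h,\qquad\kappa=\ell^9\sqrt v.$$

We will derive a contradiction from the assumption

$$\theta:=Nv/\sqrt h\le\ell^{-30}. \tag{S1}$$

This proves $N>h^{3/2}/(1024\,\varepsilon^2\ell^{70})$, and hence Theorem 2. Under (S1),

$$N\le e^{\ell/10},\qquad e^{-\ell}\le v\le\ell^{-60},\qquad Nv^2=\frac{\theta\alpha^2}{\sqrt h}\le\theta,\qquad Nv^{3/2}=\theta\alpha\le\ell^{-10}. \tag{S2}$$

### 1. The hard states

Identify one copy with $\mathbb C^h\otimes\mathbb C^2$, where the second factor records the parity. Every operator $G$ on $\mathbb C^h$ then defines an even operator $G\otimes I$, also denoted $G$.

Let $G_0$ be the Gaussian traceless Hermitian matrix on $\mathbb C^h$ whose coordinates in a Hilbert–Schmidt orthonormal basis are independent, centered and of variance $v$. With $F$ the swap,

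$$\mathbb E\,G_0\otimes G_0=vW,\qquad W=F-I/h,\qquad\|W\|\le2.$$

Standard estimates for the Gaussian unitary ensemble give $\|G_0\|\le3\alpha$ and $\|G_0\|_2^2\ge0.9\,\alpha^2h$, except with probability $e^{-\Omega(h)}$. Norms of these matrices are taken on $\mathbb C^h$.

For a state $\chi$ on $K$ copies, put $Z_\chi(G)=\langle(I+G)^{\otimes K}\rangle_\chi$. Let $\mathcal K$ be the set of traceless Hermitian $G$ such that

$$\|G\|\le4\alpha,\qquad\|G\|_2^2\ge\alpha^2h/2,\qquad|Z_\omega(G)-1|\le\kappa,$$

where the last condition is required for every Gaussian $\omega$ on at most $\ell$ copies. The hard states are

$$\rho_G=\frac{I+p\Lambda_s(G)}d,\qquad G\in\mathcal K.$$

The operator $I+G$ need not be positive. Nevertheless, every $\ell$-product $\psi$ on at most $N$ copies satisfies

$$0<Z_\psi(G)\le e^{N\kappa}\qquad(G\in\mathcal K). \tag{S3}$$

**Lemma 3 (The hard states are far from Gaussian).** For $G\in\mathcal K$, the operator $\rho_G$ is an even state at distance more than $\varepsilon$ from $\mathcal G_{\rm mixed}$.

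*Proof.* Positivity follows from $p\|\Lambda_s(G)\|\le4p\alpha\le1$. The eigenvalues of $\Lambda_s$ are at least $s^n\ge1/2$, so $\langle G\rangle_{\rho_G}\ge p\alpha^2/4$.

Suppose that a Gaussian state $\sigma=U\bigotimes_j\frac{I+\lambda_jZ_j}2\,U^\dagger$, written in normal form, is within $\varepsilon$ of $\rho_G$. Then $|\lambda_j|\le\|\sigma-I/d\|_1\le5p\alpha$.

As a function of $\lambda\in[-1,1]^n$, the expectation $\langle G\rangle_\sigma$ is multi-affine, bounded by $\kappa$ in absolute value, and zero at the origin. Its partial derivatives are thus at most $\kappa$ in absolute value. So $|\langle G\rangle_\sigma|\le5n\kappa p\alpha=o(p\alpha^2)$, and

$$\|\rho_G-\sigma\|_1\ge\frac{(1/4-o(1))\,p\alpha^2}{4\alpha}=(2-o(1))\varepsilon.$$

This is a contradiction. ∎

**Lemma 4 (Moments).** For any state $\chi$ on $K$ copies, any Hermitian $H$ and any even $m\ge2$,

$$\|Z_\chi(H+G_0)-Z_\chi(H)\|_{L^m}\le(1+\|H\|)^K\left[(1+\sqrt{2mKv})^K-1\right].$$

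*Proof.* Expand the difference into terms $\langle H^{\otimes A'}\otimes G_0^{\otimes A}\rangle_\chi$, where $A$ and $A'$ are disjoint and $A\ne\emptyset$. The $m$th power of such a term is an expectation in $\chi^{\otimes m}$.

By Wick's formula, $\mathbb EG_0^{\otimes m|A|}$ is a sum of at most $(mK)^{m|A|/2}$ operators, each of norm at most $(2v)^{m|A|/2}$. The term therefore has $L^m$ norm at most $\|H\|^{|A'|}(2mKv)^{|A|/2}$. Sum over $A$ and $A'$. ∎

The correlation matrices on $K\le\ell$ copies form a norm ball of dimension at most $2\ell^4$. By Fact 1, the Gaussian states on at most $\ell$ copies therefore have a trace-norm net $\mathcal N$ of mesh $e^{-\ell^2}$ and size $e^{O(\ell^6)}$.

**Lemma 5 (Small shifts stay in $\mathcal K$).** Let $H$ be traceless Hermitian with $\|H\|_2^2\le\min\{\sqrt v,\alpha^2/100\}$. Suppose that $|\langle H\rangle_\omega|\le2\ell^7\sqrt v$ for every one-copy Gaussian $\omega$. Then $H+G_0\in\mathcal K$ with probability at least $1-e^{-\ell^2}$. Moreover, $\|Z_\omega(H+G_0)-1\|_{L^8}\le1$ for every Gaussian $\omega$ on at most $\ell$ copies.

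*Proof.* The two norm conditions follow from those on $G_0$. For Gaussian $\omega$ on at most $\ell$ copies, separating the terms linear in $H$ gives

$$|Z_\omega(H)-1|\le2\ell^8\sqrt v+\ell^2\|H\|^2\le3\ell^8\sqrt v.$$

Lemma 4 with $m=2\ell^7$ bounds the $L^m$ norm of $Z_\omega(H+G_0)-Z_\omega(H)$ by $8\ell^5\sqrt v$. This proves the $L^8$ bound. It also shows that this difference exceeds $\ell^6\sqrt v$ in absolute value with probability at most $e^{-\ell^7}$.

Take a union bound over $\mathcal N$. Passing from the net to all $\omega$ adds at most $(1+4\alpha)^\ell e^{-\ell^2}\le\sqrt v$. The total is less than $\kappa$. ∎

### 2. The signed expansion

Write the two effects of the tester as finite nonnegative combinations of Gaussian states $\sigma(\Gamma_x)$, and treat $x$ as the outcome. Let $P_0$ be its distribution on the input $I/d$. The effect of $x$ is then $d^NP_0(x)\sigma(\Gamma_x)$, and

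$$\sum_xP_0(x)\,\sigma(\Gamma_x)=I/d^N. \tag{S4}$$

Let $\mathbb E_0$ denote expectation over $x\sim P_0$ and an independent $p$-random set $T$. The words *good* and *bad* refer to Theorem 1 applied to $\Gamma_x$.

Put $Z_{x,T}=Z_{\sigma(s(\Gamma_x)_T)}$. Since $d\rho_G=(1-p)I+p\Lambda_s(I+G)$, the outcome distribution on the input $\rho_G$ is

$$P_G(x)=P_0(x)\,\mathbb E_T\,Z_{x,T}(G). \tag{S5}$$

Define

$$L(x,T)=\mathbb E\bigl[\mathbf 1_{\mathcal K}(G_0)\,Z_{x,T}(G_0)\bigr].$$

By (S5), $\mathbb E_0L=\Pr(G_0\in\mathcal K)\le1$. By (S3), $L\ge0$ on good sets.

**Lemma 6 (Bad sets are negligible).** $\mathbb E_0[\,|L|\,\mathbf 1_{\rm bad}]=o(1)$.

*Proof.* Split a bad set as $T=T'\sqcup B$, and let $K=|B|$.

*Small defects: $K\le1/(4v)$.* Let $m$ be the largest even integer with $2mKv\le1$. Then $m\ge2$ and $mK\ge1/(4v)$. Lemma 4 with $H=0$ gives $\|Z_\chi(G_0)\|_{L^m}\le2^K$ for every state $\chi$ on $B$. Hence

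$$\mathbb E\bigl[|Z_\chi|\,\mathbf 1\{|Z_\chi|>4^K\}\bigr]\le4^K\,2^{-1/(4v)}.$$

By (S2), $N\kappa v\le1/\ell$, so $e^{N\kappa}2^{-1/(4v)}\le1$. Together with (S3), this shows that every $\ell$-product $\psi$ on $T'$ satisfies

$$\mathbb E\bigl[\mathbf 1_{\mathcal K}|Z_\chi|Z_\psi\bigr]\le4^K\bigl(\mathbb E[\mathbf 1_{\mathcal K}Z_\psi]+1\bigr).$$

Now use part 4 of Theorem 1. In each of its mixtures, $Z_\psi$ averages to $Z_{x,T'}$. Since $4e<11$,

$$|L(x,T)|\le11^K\bigl(L(x,T')+1\bigr).$$

The pair $(T',B)$ determines $T$, and $\Pr(T)\le(2p)^K\Pr(T')$. By part 3 of Theorem 1, small defects contribute at most $O(1/\ell)\,(\mathbb E_0[L\mathbf 1_{\rm good}]+1)$.

*Large defects: $K>1/(4v)$.* By part 3, these have probability at most $50^{-1/(4v)}$. We bound $\mathbb E_0L^2$.

For fixed $T$, the number $L(x,T)$ is the expectation in $\sigma(\Gamma_x)$ of the operator $\mathbb E[\mathbf 1_{\mathcal K}\,(I+\Lambda_sG_0)^{\otimes T}]$. By Cauchy–Schwarz and (S4), its mean square over $x$ is at most the normalized trace of the square of this operator. With $G_0'$ an independent copy of $G_0$, this gives

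$$\mathbb E_0L^2\le\mathbb E\bigl[\mathbf 1_{\mathcal K}(G_0')\,e^{N|Y|}\bigr],\qquad Y=\frac1d\operatorname{tr}\bigl(\Lambda_s(G_0)\Lambda_s(G_0')\bigr).$$

Given $G_0'\in\mathcal K$, the variable $Y$ is a centered Gaussian of variance at most $16v^2$. Thus $\mathbb E_0L^2\le2e^{8N^2v^2}$. By (S2), $N^2v^2\le\ell^{-20}/v$. A second application of Cauchy–Schwarz shows that large defects contribute $o(1)$.

Finally, let $\beta=\mathbb E_0[|L|\mathbf 1_{\rm bad}]$, which is finite. From $\mathbb E_0L\le1$ we get $\mathbb E_0[L\mathbf 1_{\rm good}]\le1+\beta$. Hence $\beta\le O(1/\ell)(2+\beta)+o(1)$, and so $\beta=o(1)$. ∎

### 3. The good sets

Extend $\mathbb E_0$ by drawing a state $\psi$ on all $N$ copies.

- If $T$ is good, draw an $\ell$-product on $T$ from the mixture in part 2 of Theorem 1.
- If $T$ is bad, take $\sigma(s(\Gamma_x)_T)$.

In both cases, put $I/d$ on each copy outside $T$. These copies count as singleton clusters. By (S4), $\mathbb E_0\psi\simeq I/d^N$. The bad event has probability at most $N^{-2}$.

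Let $\psi_j$ be the marginal of $\psi$ on the factor $\mathbb C^h$ of copy $j$. Define

$$M=\sum_j(\psi_j-I/h),\qquad Q=\sum_{j<k}W_{jk},\qquad A=N^2/h+N.$$

**Lemma 7 (Collision statistics).** The following bounds hold:

- **(a)** $\mathbb E_0[\mathbf 1_{\rm good}\operatorname{tr}M^2]=O(\ell N)$;
- **(b)** $\mathbb E_0[\mathbf 1_{\rm good}\sum_j\operatorname{tr}(\psi_jM^2)]=O(\ell^2A)$;
- **(c)** $\mathbb E_0\langle Q\rangle_\psi^2=O(\ell^3A)$.

*Proof.* On the good event, for $j$ and $k$ in different clusters, put

$$z_{jk}=\langle F_{jk}\rangle_\psi=\operatorname{tr}(\psi_j\psi_k)\ge0.$$

Let $z$ be the sum of the $z_{jk}$ over unordered pairs. At most $N\ell$ pairs lie within clusters, and $\mathbb E_0\langle F_{jk}\rangle_\psi=1/h$. Hence $\mathbb E_0[\mathbf 1_{\rm good}z]=O(\ell A)$.

Suppose that $k\ne m$ lie outside the cluster of $j$. Then

$$|\langle F_{jk}F_{jm}\rangle_\psi|\le\sqrt{z_{jk}z_{jm}}\le\tfrac12(z_{jk}+z_{jm}). \tag{S6}$$

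Indeed, averaging $F_{jk}F_{jm}=F_{km}F_{jk}$ over copy $j$ leaves $(\sqrt{\psi_j})_mF_{km}(\sqrt{\psi_j})_k$, and Cauchy–Schwarz applies.

(a) On the good event, $\operatorname{tr}M^2=2\langle Q\rangle_\psi+O(N\ell)$. Now use $\mathbb E_0\langle Q\rangle_\psi=0$ and $\|Q\|\le N^2$.

(b) The sum equals $\operatorname{tr}M^3+(N/h)\operatorname{tr}M^2$, and (a) handles the second term. For distinct $j,k,m$, the operator

$$O_{jkm}=F_{jk}F_{jm}-(F_{jk}+F_{jm}+F_{km})/h+2/h^2$$

is traceless. Compare the expansion of $\operatorname{tr}M^3$ with the sum of $\langle O_{jkm}\rangle_\psi$ over ordered distinct triples.

- Triples in three different clusters contribute equally to both.
- If $j$ lies in one cluster and $k,m$ lie in another, the corresponding terms are $O(z_{jk}+z_{jm}+1/h)$. This follows from (S6), applied to $\psi$ and to $\psi_j\otimes\psi_k\otimes\psi_m$. The latter also covers $k=m$.
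- There are at most $N\ell^2$ triples within a single cluster, each contributing $O(1)$.

The difference is thus $O(\ell z+\ell N^2/h+N\ell^2)$. The sum of the $\langle O_{jkm}\rangle_\psi$ has mean zero, and omitting the bad event changes this mean by $O(N)$. This proves (b).

(c) The operators $W_{jk}$ are mutually orthogonal, so $\mathbb E_0\langle Q^2\rangle_\psi\le\binom N2$. We show that the variance within $\psi$ accounts for almost all of this.

Fix a good $\psi$ and use the semi-inner product $\langle X^\dagger Y\rangle_\psi$. For a cluster $C$, let $\mathcal E_C(X)=\operatorname{tr}_C(\psi_CX)\otimes I_C$. Since $\psi$ is a product over clusters, these maps are commuting orthogonal projections. Hence the projections

$$(1-\mathcal E_C)(1-\mathcal E_{C'})\prod_{C''\ne C,C'}\mathcal E_{C''}$$

for distinct pairs $\{C,C'\}$ have ranges orthogonal to each other and to the constants.

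Let $X=\sum_{j\in C,\,k\in C'}F_{jk}$ and $z_{CC'}=\langle X\rangle_\psi$. The component of $Q$ for the pair $\{C,C'\}$ is $(1-\mathcal E_C)(1-\mathcal E_{C'})X$. Its squared norm is at least

$$\|X\|_\psi^2-\|\mathcal E_CX\|_\psi^2-\|\mathcal E_{C'}X\|_\psi^2.$$

In $\|X\|_\psi^2$, the diagonal terms give $|C||C'|$. Two disjoint swaps give the overlap of two states on two copies, which is nonnegative. Swaps sharing one index are bounded by (S6). So $\|X\|_\psi^2\ge|C||C'|-2\ell z_{CC'}$.

Also, $\|\mathcal E_{C'}F_{jk}\|_\psi^2=\operatorname{tr}(\psi_j\psi_k^2)\le z_{jk}$. Each subtracted term is therefore at most $\ell^2z_{CC'}$. Summing over pairs of clusters,

$$\langle Q^2\rangle_\psi-\langle Q\rangle_\psi^2\ge\binom N2-N\ell-4\ell^2z.$$

On the bad event the variance is nonnegative. Averaging proves (c). ∎

**Lemma 8 (The likelihood ratio on good sets).** With probability $1-o(1)$ over $(x,T,\psi)$, the set $T$ is good and

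$$L_\psi:=\mathbb E[\mathbf 1_{\mathcal K}(G_0)Z_\psi(G_0)]\ge1-o(1).$$

*Proof.* Put $H=vM$. By (S2), $v^2A\le2\theta$. Lemma 7 and Markov's inequality show that, with probability $1-o(1)$, the set $T$ is good and

$$v|\langle Q\rangle_\psi|\le\ell^{-1},\qquad\sum_j\operatorname{tr}(\psi_jH^2)\le\ell^{-3},\qquad\|H\|_2^2\le\ell^2Nv^2. \tag{S7}$$

For a fixed state $\omega$ on $\mathbb C^h$, we have $\operatorname{tr}(M\omega)=\langle\sum_j(\omega-I/h)_j\rangle_\psi$. Jensen's inequality gives

$$\mathbb E_0\,e^{\pm\sqrt v\operatorname{tr}(M\omega)}\le\Bigl(h^{-1}\operatorname{tr}e^{\pm\sqrt v(\omega-I/h)}\Bigr)^N\le e^{Nv/h}\le e.$$

Take a union bound over the one-copy states in $\mathcal N$. With probability $1-o(1)$, this gives $|\langle H\rangle_\omega|\le2\ell^7\sqrt v$ for all one-copy Gaussian $\omega$. Fix a $\psi$ with this property and with (S7). By (S2), its $H$ satisfies the hypotheses of Lemma 5.

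*Shifting the Gaussian integral.* For $|u|\le1/2$,

$$\ln(1+u)\ge f(u):=u-u^2/2+u^3/3-u^4.$$

Let $G=H+G_0$, and let $u_C=Z_{\psi_C}(G)-1$ for each cluster $C$. A change of variables gives

$$L_\psi\ge\mathbb E[\mathbf 1_{\mathcal K}(G)\,e^{\Phi}],\qquad\Phi=\sum_Cf(u_C)-\operatorname{tr}(MG_0)-\frac v2\operatorname{tr}M^2.$$

By Lemma 5, $\Pr(G\notin\mathcal K)\le e^{-\ell^2}$ and $\|\Phi\|_{L^2}=O(N^2)$. Conditioning on $G\in\mathcal K$ thus changes $\mathbb E\Phi$ by $o(1)$. Jensen's inequality yields $\ln L_\psi\ge\mathbb E\Phi-o(1)$.

*Computing the mean.* Expand $f(u_C)$ into terms $\langle G^{\otimes U}\rangle_{\psi_C^{\otimes4}}$, indexed by nonempty sets $U\subseteq[4]\times C$. All coefficients have absolute value at most one. By Wick's formula, the mean of each term is a sum of terms with $i$ factors $H$ and $j$ factors $vW$, acting on disjoint positions. In total there are at most $(4\ell)^{i+2j}$ terms of type $(i,j)$.

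Write $M_C=\sum_{k\in C}(\psi_k-I/h)$. The types $(1,0)$ and $(0,1)$ together give

$$\operatorname{tr}(M_CH)+v\sum_{k<m\in C}\langle W_{km}\rangle_\psi-\frac v2\operatorname{tr}M_C^2.$$

For the other types, let $b_C^2=\sum_{k\in C}\operatorname{tr}(\psi_kH^2)$. By Cauchy–Schwarz, a term of type $(i,j)$ has absolute value at most

- $(2v)^j$ if $i=0$;
- $b_C(2v)^j$ if $i=1$;
- $b_C^2\|H\|^{i-2}(2v)^j$ if $i\ge2$.

Since $\ell\|H\|$ and $\ell^2v$ are $o(1)$, these terms sum to $O(\ell^2b_C^2+\ell^4v^2)$. By (S2) and (S7), their sum over all clusters is $o(1)$. Consequently

$$\mathbb E\Phi=\frac v2\Bigl(\operatorname{tr}M^2-\sum_C\operatorname{tr}M_C^2\Bigr)+v\sum_C\sum_{k<m\in C}\langle W_{km}\rangle_\psi+o(1)=v\langle Q\rangle_\psi+o(1).$$

This is $o(1)$ by (S7). ∎

*Proof of Theorem 2.* Let $\mathcal A$ be the set of outcomes on which the tester answers Case A. The state $I/d$ is Gaussian, so $P_0(\mathcal A)\ge2/3$. By Lemma 3, $P_G(\mathcal A)\le1/3$ for every $G\in\mathcal K$.

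For good $T$, the value $L(x,T)$ is the average of the nonnegative numbers $L_\psi$. Hence (S5) and Lemmas 6 and 8 give

$$\frac13\ge\mathbb E[\mathbf 1_{\mathcal K}(G_0)P_{G_0}(\mathcal A)]=\mathbb E_0[L\,\mathbf 1_{\mathcal A}]\ge\frac23-o(1).$$

For large $C_1$ this is a contradiction, so (S1) is false. ∎

## D. A matching single-copy tester

We first treat $r=n$, so that $R=d$.

For a perfect matching $\mu$ of $[2n]$, measure the $n$ commuting operators $\hat\gamma_{\{a,b\}}$ with $\{a,b\}\in\mu$. This is a Gaussian measurement. Let $\mathcal L(\mu)$ be the family of unions of pairs of $\mu$. For even states $\rho$ and $\sigma$ with outcome distributions $f_\mu$ and $g_\mu$, Parseval's identity gives

$$X(\mu):=d\,\|f_\mu-g_\mu\|_2^2=\sum_{S\in\mathcal L(\mu)}D_S^2,\qquad D_S=\operatorname{tr}[\hat\gamma_S(\rho-\sigma)].$$

For uniformly random $\mu$, a set of size $2k$ lies in $\mathcal L(\mu)$ with probability $w_k=\binom nk/\binom{2n}{2k}$. The term $\binom nk^2$ is the largest in Vandermonde's sum for $\binom{2n}{2k}$, so

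$$\frac1{(n+1)d}\le w_k\le\binom nk^{-1}. \tag{S8}$$

Let $\sigma$ be a known Gaussian state. Choose the Majorana basis so that $\sigma$ is diagonal for a reference matching $\mu_0$. Let $c(\mu)$ be the number of cycles of $\mu\cup\mu_0$, and call $\mu$ *flat* if $2^{c(\mu)}\le4n$. For flat $\mu$,

$$d\,\|g_\mu\|_2^2\le|\mathcal L(\mu)\cap\mathcal L(\mu_0)|=2^{c(\mu)}\le4n.$$

Put $m_0=\varepsilon^2/(2(n+1)d)$.

**Lemma 9 (Random matchings).**

- **(a)** If $\rho$ is Gaussian, then $\mathbb EX\le n^4\|\rho-\sigma\|_1^2$.
- **(b)** If $\rho$ is even and $\|\rho-\sigma\|_1>\varepsilon$, then $\mathbb E[\mathbf 1_{\rm flat}\min\{X,5\}]\ge m_0$.

*Proof.* (a) View a correlation matrix as a two-form $\Gamma$. Its principal Pfaffians of size $2k$ are the coefficients of $\Gamma^{\wedge k}/k!$. By the normal form, their squares sum to at most $\binom nk$. Again by the normal form, wedging with a two-form $E$ has operator norm at most $\|E\|_1/2$.

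Differentiate along the segment from $\Gamma(\sigma)$ to $\Gamma(\rho)$ and use Fact 1. This gives

$$\sum_{|S|=2k}D_S^2\le\binom n{k-1}\frac{\|\Gamma(\rho)-\Gamma(\sigma)\|_1^2}4\le\binom n{k-1}n^2\|\rho-\sigma\|_1^2.$$

By (S8), $w_k\binom n{k-1}\le n$. Sum over $k=1,\dots,n$.

(b) We have $\sum_SD_S^2=d\|\rho-\sigma\|_2^2>\varepsilon^2$, and each $D_S^2\le4$. So there is a family $\mathcal S$ with $\varepsilon^2\le\sum_{S\in\mathcal S}D_S^2\le5$. It satisfies

$$\min\{X,5\}\ge\sum_{S\in\mathcal S\cap\mathcal L(\mu)}D_S^2.$$

Condition on $S\in\mathcal L(\mu)$, where $|S|=2k$. Then $\mu$ consists of independent uniform matchings of $S$ and of its complement. Reveal its pairs one at a time. For each unmatched vertex, at most one choice of partner closes a cycle. Therefore

$$\mathbb E\bigl[2^{c(\mu)}\mid S\in\mathcal L(\mu)\bigr]\le\prod_{i=1}^k\frac{2i}{2i-1}\prod_{i=1}^{n-k}\frac{2i}{2i-1}\le2n,$$

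where we used $\prod_{i\le k}\frac{2i}{2i-1}\le2\sqrt k$ for $k\ge1$. So $\mu$ is flat with conditional probability at least $1/2$. Sum over $\mathcal S$ and use (S8). ∎

**Lemma 10 (Testing one matching).** For flat $\mu$ and $0<x\le5$, one can distinguish $X(\mu)\le x/4$ from $X(\mu)\ge x$ with probability $2/3$ using $O(\sqrt{nd}/x)$ copies.

*Proof.* From outcomes $y_1,\dots,y_m$, average $\langle e_{y_i}-g_\mu,e_{y_j}-g_\mu\rangle$ over $i\ne j$. This is an unbiased estimator of $X/d$, with variance

$$O\bigl(\|f_\mu\|_2^2/m^2+\|f_\mu\|_2\,X/(dm)\bigr).$$

Here $\|f_\mu\|_2\le2\sqrt{n/d}+\sqrt{X/d}$. Compare the estimator with $x/(2d)$. By Chebyshev's inequality, $m=O(\sqrt{nd}/x+\sqrt{d/x})=O(\sqrt{nd}/x)$ suffices. ∎

*Proof of Theorem 3.* Let $t=\lceil\log_2(10/m_0)\rceil$, and let $x_i=2^{i-1}m_0$ for $0\le i<t$. For $r=n$, the tester is as follows.

1. Run the learner of Fact 2 with $\zeta^2=m_0/(3200\,n^4t^2)$. Call its output $\sigma$.
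2. For each $i<t$, draw $4t2^i$ uniformly random matchings. For each flat one, run Lemma 10 with $x=x_i$. Take a majority over $O(t)$ repetitions, so that all these tests meet their guarantees with probability $0.99$.
3. Answer Case B if some test reports the larger alternative. Otherwise answer Case A.

In Case A, suppose that the learner succeeds. By Lemma 9(a) and Markov's inequality, the probability that some matching drawn at a level $i$ has $X>x_i/4$ is at most $32t^2n^4\zeta^2/m_0=0.01$.

In Case B, we have $\|\rho-\sigma\|_1>\varepsilon$ whatever the learner returns. The variable $Y=\mathbf 1_{\rm flat}\min\{X,5\}$ satisfies

$$Y\le x_0+\sum_{i<t}x_i\mathbf 1\{Y\ge x_i\}.$$

By Lemma 9(b), some level $i$ has $\Pr(Y\ge x_i)\ge2^{-i}/t$. At that level, a flat matching with $X\ge x_i$ is drawn with probability at least $1-e^{-4}$.

Step 1 uses $(d/\varepsilon^2)\operatorname{polylog}(d/\varepsilon)$ copies. Step 2 uses

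$$O(t^3\sqrt{nd}/m_0)=O(t^3n^{3/2}d^{3/2}/\varepsilon^2)$$

copies. With unrestricted measurements, replace step 2 by Fact 5 with threshold $\varepsilon/\sqrt d$, which costs $O(d/\varepsilon^2)$ copies.

For $r<n$, first apply the compression step of Ref. [1]. Estimate $\Gamma(\rho)$ to operator-norm error $\zeta'=\varepsilon^2/(64n)$, using $O(n^5\varepsilon^{-4}\log n)$ copies. Bring the estimate to normal form, with its $n$ nonnegative normal eigenvalues in increasing order. Answer Case B if the $(r+1)$th of them is below $1-\zeta'$. By Weyl's inequality, this does not happen in Case A.

Otherwise, rotate each copy to this normal basis. Each of the last $n-r$ modes is then occupied with probability at most $\zeta'$. Let $\rho_r$ be the marginal on the first $r$ modes. By the gentle measurement lemma, the rotated state is within $4\sqrt{n\zeta'}=\varepsilon/2$ of $\rho_r$ tensored with the vacuum.

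Thus $\rho_r$ is Gaussian in Case A. In Case B, it is more than $\varepsilon/2$ from every $r$-mode Gaussian state. Apply the tester above to $\rho_r$ with accuracy $\varepsilon/2$. The total error probability is below $1/3$. ∎
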